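# On the Width–Precision Scaling Law of Quantized Superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Superposition of sparse features has been proposed as the reason why loss falls as a power of model width. This explanation assumes real-valued activations, while large models increasingly use a few bits. We determine, up to logarithmic factors, the optimal loss of the tied ReLU model of superposition when each of its $m$ hidden activations is rounded to $b$ bits. For Zipfian feature frequencies with exponent $\alpha$, it is $m^{-\max(1,\,2\alpha-1)}+4^{-b}m^{-2}$. The upper bound uses uniform grids and scaled ternary weights. The lower bound holds for all real weights and all codebooks. For $\alpha<3/2$, one bit per activation matches the best unquantized model, tied or untied, within a constant factor. For $\alpha>3/2$, this takes $(\alpha-3/2)\log_2m+O(1)$ bits. Replacing rounding by independent noise gives the wrong exponent for every $\alpha>1$.

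## 1 Introduction

Width and numerical precision are two of the main costs of a large language model, and practice has moved toward spending less on the second. Four-bit activations [1] and ternary weights [2] can retain much of a model's accuracy. Kumar et al. [3] fit an empirical law in which low-precision training multiplies the effective model size by a constant and leaves the scaling exponent unchanged.

It is not clear when such a law should hold. Liu, Liu and Gore [4] trace scaling with width to superposition, using the toy model of Elhage et al. [5]. They measure an exponent near $1$ for flat feature frequencies, conjecture $2(\alpha-1)$ for steep Zipfian ones, and ask when the exponent can change and when the law stops. Their model has unlimited precision. Existing theories of scaling with precision [6, 7] treat the rounding error as random. To our knowledge, the optimal loss of the superposition model as a joint function of width and precision has remained open, even at the level of exponents.

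We solve this problem. The main observation is that rounding errors need not act as a noise floor. When a feature is the only active one in its group, its errors in different neurons can be made to cancel almost exactly. They behave like noise only when two features of the group occur together, which is rare in the Zipfian tail. Throughout, let
$$\gamma=\max(1,\,2\alpha-1).$$

**Contribution 1:** Consider the network $y=\mathrm{ReLU}(W^\top Q(Wx)+\beta)$, where $Q$ rounds each of the $m$ hidden coordinates to $b$ bits. For $\alpha\ne3/2$, we prove that its optimal loss satisfies
$$L(m,b)\le C\big(m^{-\gamma}+4^{-b}m^{-2}\big).$$
At $\alpha=3/2$ the second term carries a factor $\log^3m$.

**Contribution 2:** We prove the converse
$$L(m,b)\ge c\big(m^{-\gamma}(\log m)^{-2\gamma-2}+4^{-b}m^{-2}\big)$$
with no restriction on the weights or the codebooks. It covers integer, floating-point and learned scalar formats. At any fixed precision, the optimal width exponent is therefore $1$ for $\alpha\le1$, $2\alpha-1$ for $1\le\alpha\le3/2$, and $2$ for $\alpha\ge3/2$.

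Section 2 fixes the model. Section 3 gives the construction and Section 4 the converse. Section 5 derives the number of bits needed to match full precision and compares the result with the noise model. Section 6 concludes. Related work and all proofs are in the appendices.

## 2 Preliminaries and Theoretical Foundations

This section sets out the notation, the data, the network, and two standard tools.

### 2.1 Asymptotic Notations

All statements hold for sufficiently large $m$. The positive constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on the parameters $\alpha,\kappa_1,\kappa_2$ below. In particular, they do not depend on $b$. We write $e_i$ for the standard basis vectors, $\log$ for the natural logarithm, and $K_b=2^b-1$.

### 2.2 Statistical Structure of the Features

**Assumption 2.1 ([4]).** The coordinates of $x\in[0,1]^n$ are independent. Feature $i$ is *active* with probability
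$$p_i=\frac{i^{-\alpha}}{\sum_{k\le n}k^{-\alpha}},\qquad \alpha\ge0.$$
If it is active, $x_i$ is uniform on $(0,1)$. Otherwise $x_i=0$.

On average one feature is active, as in [4]. That paper draws values from $(0,2)$, which only multiplies the optimal loss by $4$.

**Assumption 2.2.** There are constants $1<\kappa_1\le\kappa_2$ with $m^{\kappa_1}\le n\le m^{\kappa_2}$.

Features thus far outnumber neurons. Comparing sums with integrals gives
$$P(N):=\sum_{i\ge N}p_i\asymp N^{-(\gamma-1)/2}\qquad\text{for }1\le N\le m^{(1+\kappa_1)/2}.\tag{1}$$

### 2.3 The Quantized Model

**Definition 2.3.** A *$b$-bit network of width $m$* consists of a matrix $W\in\mathbb R^{m\times n}$ with rows $w_j$, a bias $\beta\in\mathbb R^n$, and a codebook of at most $2^b$ real numbers for each neuron $j$. Let $Q_j$ round to the nearest point of that codebook, with ties rounded down. The logits and outputs are
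$$f(x)=\sum_{j=1}^m w_j\,Q_j(\langle w_j,x\rangle)+\beta,\qquad y(x)=\mathrm{ReLU}(f(x)).$$
We write $L(m,b)$ for the infimum of $\mathbb E\|y(x)-x\|^2$ over these networks.

Replacing each $Q_j$ by the identity recovers the model of [4, 5]. A codebook is *uniform* if it is an arithmetic progression. This is integer quantization with a per-channel scale, zero point and clipping range. The number $b$ counts the bits of each activation; codebook points and biases are real parameters.

### 2.4 Tools for the Lower Bounds

**Theorem 2.4 (special case of [8]).** If $B\in\mathbb R^{N\times N}$ has rank at most $r$, then $\|B-I\|_F^2\ge N-r$.

This inequality turns limited width into interference between features.

**Theorem 2.5 (see [9, Section 5]).** A linear combination of independent log-concave real random variables is log-concave. A log-concave real random variable with standard deviation $\sigma>0$ has density at most $1/\sigma$.

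We need Theorem 2.5 only for the noise model of Section 5.

## 3 Rounding Errors Cancel in Superposition

The construction has four steps: (1) realizing staircase functions with tied neurons; (2) combining them into blocks that estimate the active features; (3) silencing the inactive features; and (4) dividing the width among frequency bands. The proofs are in Appendix B.

### 3.1 Staircases and Blocks

**Lemma 3.1.** Let $u\in\{0,\pm1\}^n$, $\tau\in\mathbb R$, $\Delta,h>0$ and $1\le K\le K_b$. One neuron, with a uniform codebook and a row proportional to $u$, can add to $f(x)$ the vector
$$h\,u\cdot\#\{0\le l<K:\ \langle u,x\rangle>\tau+l\Delta\},$$
up to a constant vector that the bias can cancel.

For integers $a,K\ge1$ and an offset $\theta\in(0,1)$, define
$$S_{a,K,\theta}(z)=\frac1K\#\Big\{0\le l<K:\ z>a-1+\frac{l+\theta}K\Big\},\qquad \tilde S_{a,K,\theta}(z)=S_{a,K,\theta}(z)-S_{a,K,\theta}(-z).$$
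By Lemma 3.1, applied to $u$ and to $-u$, the term $h\,u\,\tilde S_{a,\nu K_b,\theta}(\langle u,x\rangle)$ costs $2\nu$ neurons for any integer $\nu\ge1$.

**Definition 3.2.** A *block* on a feature set $I$ has an integer range $R\ge2$ and $J\ge2$ vectors $u_j$, with entries $\pm1$ on $I$ and $0$ elsewhere. It adds to the logits the vector
$$\hat x=\frac1J\sum_{j=1}^Ju_j\,\varphi_j(\langle u_j,x\rangle).$$
Its offsets are $\theta_j=(\pi(j)-\xi_j)/J$, where $\pi$ is a uniform permutation of $\{1,\dots,J\}$ and the $\xi_j$ are uniform on $(0,1)$. There are two types.

- **Orthogonal block.** The columns $(u_{ji})_j$, $i\in I$, are orthogonal. For an integer $\nu\ge R$,
$$\varphi_j=\sum_{a=1}^R\tilde S_{a,\lceil\nu/a^2\rceil K_b,\theta_j}.$$
This uses at most $2(2\nu+R)J\le6\nu J$ neurons. Put $K=\nu K_b$ and $\sigma=1/K$.
- **Random block.** The signs are uniformly random. Each $a_j$ is drawn from $\{2,\dots,R\}$ with probabilities $\mu_a\propto a^{-2}$, and
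$$\varphi_j=\tilde S_{1,K_b,\theta_j}+\mu_{a_j}^{-1}\tilde S_{a_j,K_b,\theta_j}.$$
This uses $4J$ neurons. Put $K=K_b$ and $\sigma=1$.

The permutation, the $\xi_j$, the $a_j$ and the random signs are mutually independent.

**Lemma 3.3.** Fix $x\in[0,1]^n$. Always $\|\hat x\|_\infty\le2R^2$. If $T$ features of $I$ are active and $i$ is one of them, then
$$|\hat x_i-x_i|\le\frac1{JK}\quad\text{if }T=1,\qquad\qquad \mathbb E(\hat x_i-x_i)^2\le\frac{5\sigma^2T^4}J\quad\text{if }T\le R.$$
Averaging also over $x$, with $P_I=\sum_{i\in I}p_i$,
$$\mathbb E\sum_{i\in I\text{ active}}(\hat x_i-x_i)^2\le\frac{P_I}{(JK)^2}+\frac{C\sigma^2P_I^2}J+\frac{9R^4P_I^{R+1}}{R!}.\tag{2}$$

Independent rounding errors would cost $\sigma^2P_I/J$. In (2) this term has an extra factor $P_I$, because it is paid only on collisions.

### 3.2 Gating and the Loss Bound

Blocks also produce errors on inactive features. A small Bloom filter [10] removes them. Let $R_*=\lceil\log m\rceil$.

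**Lemma 3.4.** Suppose the features are partitioned into blocks of range at most $R_*$. Adding at most $m/3$ one-bit neurons gives a random network with
$$\mathbb E\|y-x\|^2\le\mathbb E\sum_{i\text{ active}}(\hat x_i-x_i)^2+Cm^{-\gamma}.$$

For $\alpha>1$, we give each dyadic band of frequent features an orthogonal block and place all rare features in one random block.

**Theorem 3.5.** For every $b\ge1$,
$$L(m,b)\le Cm^{-\gamma}+C\,4^{-b}m^{-2}\cdot\begin{cases}1,&\alpha\ne3/2,\\ \log^3m,&\alpha=3/2.\end{cases}$$
The bound is attained with uniform codebooks and with every row of $W$ a multiple of a vector in $\{0,\pm1\}^n$.

## 4 No Codebook Improves the Exponent

A quantizer is nonlinear, and Section 3 takes advantage of this. The usual rank argument against a narrow linear layer therefore does not apply directly. We show that a suitable average of the network still has low rank. The proofs are in Appendix C.

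### 4.1 Problem Setup and the Resolution Bound

For any network, and $k\ne i$, define
$$\varepsilon_i=\int_0^1(y_i(se_i)-s)^2\,ds,\qquad \varepsilon_{ik}=\int_0^1\!\!\int_0^1(y_i(se_i+te_k)-s)^2\,ds\,dt.$$
Since $p_1\le(1+2^{-\alpha})^{-1}$ and $\sum_kp_k=1$, we have $\prod_k(1-p_k)\ge c$. Keeping only inputs with one or two active features gives
$$\mathbb E\|y-x\|^2\ge c\Big(\sum_ip_i\varepsilon_i+\sum_{i\ne k}p_ip_k\varepsilon_{ik}\Big).\tag{3}$$

**Lemma 4.1.** Every $b$-bit network satisfies $\varepsilon_i\ge4^{-b}m^{-2}/12$ for all $i$.

This accounts for one term of the law. The other comes from pairs, through the following lemma, which uses only (1) and (3).

**Lemma 4.2.** Let $r$ be an integer with $m\le r\le m\log^3m$. Suppose a matrix $M\in\mathbb R^{n\times n}$ of rank at most $r$ satisfies, for some $A>0$ and all $i\neq k$,
$$\min\{1,(M_{ii}-1)^2\}\le A\varepsilon_i+\frac1{32r},\qquad \min\{1,M_{ik}^2\}\le A(\varepsilon_{ik}+\varepsilon_{ki})+\frac1{32r}.$$
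Then the loss is at least $c\,r^{-\gamma}/A$.

### 4.2 Bounding the Jumps

The ReLU could hide very negative logits on small sets. Weight tying rules this out in the region we need, because every neuron contributes to $f_i$ a nondecreasing function of $x_i$. Define the windows
$$\Omega_{ii}=\{se_i:\ s\in[\tfrac1{32},\tfrac34]\},\qquad \Omega_{ik}=\{se_i+te_k:\ s,t\in[\tfrac1{32},\tfrac34]\}\quad(k\ne i).$$
Call $(i,i)$ *good* if $\varepsilon_i\le c_0$, and call $(i,k)$ with $k\ne i$ *good* if $\varepsilon_{ik}+\varepsilon_{ki}\le c_0$.

**Lemma 4.3.** There is an absolute constant $c_0>0$ such that, for every good $(i,k)$, every neuron $j$, and all $x,x'\in\Omega_{ik}$,
$$|f_i(x)|\le18,\qquad \max(|w_{ji}|,|w_{jk}|)\,\big|Q_j(\langle w_j,x\rangle)-Q_j(\langle w_j,x'\rangle)\big|\le16.$$

### 4.3 Low Rank of a Smoothed Quantizer

Let $Q$ round to the nearest point of any finite codebook, and put $g(z)=Q(2z)-Q(z)$. Taking this difference removes a jump at the origin, which would otherwise be visible at every scale.

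**Lemma 4.4.** There is a set $E$ of at most four positive numbers with the following property. If $g(z)\ne0$ and $|z|\notin\bigcup_{v\in E}[v/2,2v]$, then
$$|g(z)|\le4|z|\qquad\text{and}\qquad|Q(2z)-Q(z/4)|\ge|z|/2.$$

Fix an integer $D\ge2$. Let $\mathsf s$ be $1/8$ plus a sum of $D$ independent uniform variables on $[0,1/(16D)]$, and let $\mathsf t$ be an independent copy. Both lie in $[1/8,3/16]$. Call $(a,a')\in\mathbb R^2$ *tame* for $Q$ if
$$\max(|a|,|a'|)\,|Q(2z)-Q(z/4)|\le16\quad\text{for all }z=as+a't\text{ with }s,t\in[\tfrac18,\tfrac3{16}].$$

**Lemma 4.5.** There is a function $\Gamma:\mathbb R^2\to\mathbb R$ such that every matrix $(\Gamma(a_i,a_k))_{i,k}$ has rank at most $CD^2$, and
$$\big|a\,\mathbb Eg(a\mathsf s+a'\mathsf t)-\Gamma(a,a')\big|\le CDe^{-D}$$
for every tame $(a,a')$. Here $C$ is absolute.

With $D\asymp\log m$, each neuron contributes rank $O(\log^2m)$, however large its codebook. This leads to the converse.

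**Theorem 4.6.** For every $b\ge1$,
$$L(m,b)\ge c\big(m^{-\gamma}(\log m)^{-2\gamma-2}+4^{-b}m^{-2}\big).$$

Together, Theorems 3.5 and 4.6 show that if $b/\log_2m\to\delta\in[0,\infty)$, then
$$L(m,b)=m^{-\min(\gamma,\,2+2\delta)+o(1)}.$$

## 5 Comparison with Full Precision and with Noise

The proofs for this section are in Appendix D.

### 5.1 Bits Needed to Match Full Precision

Let $L_{\rm lin}(m)$ be the optimal loss of $y=\mathrm{ReLU}(VWx+\beta)$ over all real $V\in\mathbb R^{n\times m}$, $W$ and $\beta$. This benchmark includes the unquantized tied model.

**Theorem 5.1.** $L_{\rm lin}(m)\asymp m^{-\gamma}$. Moreover, fix a sufficiently large constant $A$, and let $b^*(m)$ be the least $b$ with $L(m,b)\le A\,L_{\rm lin}(m)$. Then
$$b^*(m)=\begin{cases}1,&\alpha<3/2,\\ O(\log\log m),&\alpha=3/2,\\ (\alpha-\tfrac32)\log_2m+O_A(1),&\alpha>3/2.\end{cases}$$

Token frequencies in natural language have $\alpha$ close to $1$ [4], which falls in the first case.

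### 5.2 The Additive Noise Model

A classical approximation replaces rounding by independent noise whose variance falls by a factor of four per bit [11]. Let $L_{\rm noise}(m,b)$ be the optimal loss of $y=\mathrm{ReLU}(V(Wx+\xi)+\beta)$. Here the $\xi_j$ are independent of each other and of $x$, are log-concave (for example uniform or Gaussian), and have variance $4^{-b}\,\mathrm{Var}\langle w_j,x\rangle$.

**Theorem 5.2.** $L_{\rm noise}(m,b)\ge c\,4^{-b}/m$.

At fixed precision the noise model allows an exponent of at most $1$. The exponent under actual rounding is $\min(2\alpha-1,2)>1$ for every $\alpha>1$.

## 6 Conclusion and Future Work

We have determined the joint width and precision exponent of the tied superposition model for every Zipf exponent. Below $\alpha=3/2$, collisions between features set the exponent and one bit suffices. Above it, any fixed precision caps the exponent at $2$. Non-uniform codebooks and real-valued weights improve on uniform grids and scaled ternary weights by at most logarithmic factors.

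Three questions remain. We have not determined whether the logarithms in Theorem 4.6, or those at $\alpha=3/2$, are necessary. The pair bound in Theorem 4.6 uses weight tying, so quantized untied networks might do better. Finally, our results concern the optimal loss, and do not show that quantization-aware training reaches it.

## Appendix A More Related Works

### A.1 Superposition and Scaling with Width

Elhage et al. [5] introduced the model, and Liu, Liu and Gore [4] connected it to scaling laws through experiments and heuristic arguments. Later work studies permutation-symmetric solutions [12] and phases of representation [13]. Basu Roy Chowdhury and Weiner [14] prove loss bounds for equal frequencies and odd power activations. These analyses concern real-valued hidden activations.

Lemma 4.2 is a weighted, truncated version of the rank arguments of Welch [15] and Alon [16]. Separating the detection of a feature from the estimation of its value, as in Lemma 3.4, is also the principle of gated sparse autoencoders [17].

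### A.2 Quantized Representations

The closest rigorous work on quantized autoencoders that we know is that of Kögler et al. [18]. They study one-bit compression of sparse data with width proportional to the input dimension, where the error per coordinate is of constant order.

For signals of fixed dimension, the gap between error $1/m$ in the noise model and $1/m^2$ under actual rounding is classical [19]. Lemma 4.1 is the cell-counting bound from that literature. Our permuted offsets are those of correlated quantization [20], and their variance estimate follows the analysis of Latin hypercube sampling [21]. Hadamard rotation before rounding is standard [1]. The new parts are the combination of these devices in a tied network across frequency bands, and the converse in Lemmas 4.3–4.5.

| Work | Setting | Finding |
|---|---|---|
| [4] | Zipfian superposition, unquantized | Measured and conjectured exponents |
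| [3] | Low-precision language models | Empirical law |
| [6, 7] | Regression and SGD with random rounding errors | Scaling laws with precision |
| [18] | One-bit autoencoders, proportional width | Benefit of nonlinear decoding |
| This paper | Zipfian superposition, any precision | Optimal loss up to logarithms |

## Appendix B Math Proof of the Cancellation of Rounding Errors

**Proof of Lemma 3.1.** Put $\lambda=\sqrt{h/\Delta}$. Take the row $w=\lambda u$ and the codebook $\{\lambda(\tau+(l-\frac12)\Delta):0\le l\le K\}$. Then
$$Q(\langle w,x\rangle)=\lambda(\tau-\tfrac\Delta2)+\lambda\Delta\,\#\{0\le l<K:\langle u,x\rangle>\tau+l\Delta\}.$$
Multiply by $w$ and use $\lambda^2\Delta=h$. ∎

**Proof of Lemma 3.3.** Since $\sum_{a\ge2}a^{-2}<1$, we have $\mu_a^{-1}\le a^2$. Hence $|\varphi_j|\le2R^2$ for both types, which bounds $\hat x$.

*One active feature.* The function $\varphi_j$ is odd and equals $S_{1,K,\theta_j}$ on $[0,1]$. Therefore
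$$\hat x_i=\frac1J\sum_j\varphi_j(x_i)=\frac1{JK}\#\Big\{(j,l):\ x_i>\frac{l+\theta_j}K\Big\}.$$
Split $[0,1]$ into $JK$ equal intervals. Each contains exactly one of these thresholds, so the error is at most $1/(JK)$.

*At most $R$ active features.* Condition on the signs and put $z_j=\langle u_j,x\rangle$, so that $|z_j|\le T\le R$. Each $\theta_j$ is uniform on $(0,1)$. For any $K'$, the variable $S_{a,K',\theta_j}(z)$ has mean $\min\{1,(z-a+1)_+\}$. It differs from this mean by at most $1/K'$, and equals it unless $z\in(a-1,a)$. Summing over $a$ gives $\mathbb E\varphi_j(z_j)=z_j$ for both types.

In an orthogonal block, $|\varphi_j(z_j)-z_j|\le\sigma T^2$. In a random block,
$$\mathbb E\varphi_j(z_j)^2\le2+2\sum_{a=2}^T\mu_a^{-1}\le2T^3.$$
In both cases, $G_j=u_{ji}(\varphi_j(z_j)-z_j)$ has mean zero and $\mathbb EG_j^2\le2\sigma^2T^4$.

Let $\bar G_j(l)=\mathbb E[G_j\mid\pi(j)=l]$, so that $\sum_l\bar G_j(l)=0$. Given $\pi$, the $G_j$ are independent. Thus, for $j\ne j'$,
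$$\mathbb EG_jG_{j'}=\frac{\sum_{l\ne l'}\bar G_j(l)\bar G_{j'}(l')}{J(J-1)}=-\frac{\sum_l\bar G_j(l)\bar G_{j'}(l)}{J(J-1)}.$$
Sum over $j\ne j'$, and use $(\sum_j\bar G_j(l))^2\ge0$ and Jensen's inequality:
$$\sum_{j\ne j'}\mathbb EG_jG_{j'}\le\frac{\sum_{j,l}\bar G_j(l)^2}{J(J-1)}\le\frac{\sum_j\mathbb EG_j^2}{J-1}.$$
It follows that $\mathbb E(J^{-1}\sum_jG_j)^2\le4\sigma^2T^4/J$.

The rest of $\hat x_i-x_i$ is $J^{-1}\sum_ju_{ji}z_j-x_i$. It depends only on the signs, so it is uncorrelated with the $G_j$. It vanishes in an orthogonal block. In a random block, where $\sigma=1$, its mean square is at most $T/J$. This proves the second estimate.

*Averaging over $x$.* The falling factorials satisfy $\mathbb E(T)_l\le P_I^l$, and $P_I\le1$. The event $T=1$ gives the first term of (2). For $T\ge2$ we have $T^5\le C\sum_{l=2}^5(T)_l$, which gives the second. If $T>R$, each squared error is at most $9R^4$. Since $T\,\mathbf 1_{T>R}\le(T)_{R+1}/R!$, this gives the third. ∎

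**Proof of Lemma 3.4.** Let $d=\lceil\kappa_2+\gamma+1\rceil$. Take $d$ tables of $B=\lfloor m/(3d)\rfloor$ cells each. Assign every feature to an independent uniform cell in each table. For each cell, apply Lemma 3.1 with $u$ its indicator vector, $K=1$, $\tau=m^{-\gamma}$ and $h=2R_*^2$. Subtract $2R_*^2d$ from every bias.

Call a cell *open* if the sum of its features exceeds $m^{-\gamma}$. If all $d$ cells of feature $i$ are open, then $f_i=\hat x_i$. Otherwise $f_i\le\hat x_i-2R_*^2\le0$.

For an active feature, the first case gives $|y_i-x_i|\le|\hat x_i-x_i|$. The second case forces $x_i\le m^{-\gamma}$, and contributes at most $m^{-2\gamma}$ in total.

An inactive feature has nonzero output only if it shares a cell with an active feature in every table. If $T$ features are active in all, this has probability at most $(T/B)^d$. The bound on falling factorials gives $\mathbb ET^d\le C$. Inactive features therefore contribute at most $CnR_*^4B^{-d}\le Cm^{-\gamma}$. ∎

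**Proof of Theorem 3.5.** It suffices to bound the expected loss of a random network. We reserve $m/3$ neurons for Lemma 3.4, and $m/3$ for one random block with $J=\lfloor m/12\rfloor$ and range $R_*$. Note that $1/R_*!$ decays faster than every power of $m$.

**Case 1: $\alpha\le1$.** Put every feature in the random block. By (2) and Lemma 3.4, the loss is at most $C/m$.

**Case 2: $\alpha>1$.** Let $R_0=\lceil4\alpha/(\alpha-1)\rceil$. Fix $\zeta\in(0,1)$ with $2\zeta<\alpha-1$. If $\alpha\ne3/2$, also require $2\zeta<|2\alpha-3|$. For a power of two $N_*\le m$, and $N=1,2,4,\dots,N_*$, set
$$\omega_N=N^{-\zeta}+(N/N_*)^\zeta+\frac1{\log m},\qquad \nu_N=\Big\lceil\frac{R_0N_*\omega_N}N\Big\rceil.$$
Then $\sum_N\omega_N\le C_1$ for a constant $C_1$. Since $\omega_N\ge N/N_*$,
$$\nu_N\ge R_0,\qquad N_*\omega_N\le N\nu_N\le2R_0N_*\omega_N.$$

Give the features $N,\dots,2N-1$ an orthogonal block with $J=2N$, $\nu=\nu_N$ and $R=\min(\nu_N,R_*)$. Its signs are $N$ columns of a Sylvester–Hadamard matrix. These blocks use at most $\sum_N12N\nu_N\le24R_0C_1N_*$ neurons. Choose $N_*$ as the largest power of two for which this is at most $m/3$, so that $N_*\asymp m$.

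Put the remaining features in the random block. Their mass is $O(m^{1-\alpha})$ by (1). By (2), they contribute at most $C(4^{-b}m^{-2}+m^{-\gamma})$.

Block $N$ has mass at most $CN^{1-\alpha}$. Consider first its last term in (2). If $R=R_*$, this term is smaller than every power of $m$. Otherwise $\nu_N<R_*$, which forces $N\ge N_*/(R_*\log m)\ge\sqrt m$. The term is then at most
$$CR_*^4\,m^{-(\alpha-1)R_0/2}\le CR_*^4\,m^{-\gamma-1}.$$
There are $O(\log m)$ blocks, so these terms sum to $O(m^{-\gamma})$.

The first two terms of (2), summed over the orthogonal blocks, are at most
$$C\sum_N\frac{N^{1-\alpha}+N^{3-2\alpha}}{(N\nu_NK_b)^2}\le\frac C{4^bm^2}\sum_N\frac{N^{1-\alpha}+N^{3-2\alpha}}{\omega_N^2}.$$
The bound $\omega_N\ge N^{-\zeta}$ gives $\sum_NN^{1-\alpha}\omega_N^{-2}\le C$. For the other sum, use the first, second or third term of $\omega_N$, respectively:
$$\sum_N\frac{N^{3-2\alpha}}{\omega_N^2}\le\begin{cases}C,&\alpha>3/2,\\ Cm^{3-2\alpha},&\alpha<3/2,\\ C\log^3m,&\alpha=3/2.\end{cases}$$
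Since $m^{-2}m^{3-2\alpha}=m^{-\gamma}$, Lemma 3.4 gives the stated bound. Every neuron came from Lemma 3.1, so the rows and codebooks have the claimed form. ∎

## Appendix C Math Proof That No Codebook Improves the Exponent

**Proof of Lemma 4.1.** Along the segment $\{se_i\}$, each neuron changes value at most $K_b$ times. So $[0,1]$ splits into at most $mK_b+1\le m2^b$ intervals on which $y_i$ is constant. An interval of length $h$ contributes at least $h^3/12$ to $\varepsilon_i$. The lengths sum to $1$, and convexity gives the claim. ∎

**Proof of Lemma 4.2.** We first show that every $N\times N$ matrix $B$ of rank at most $r$ satisfies
$$\sum_{l,l'}\min\{1,(B-I)_{ll'}^2\}\ge N-r.\tag{4}$$
Suppose $h$ entries of $B-I$ exceed $1$ in absolute value. Replace those entries of $B$ by the corresponding entries of $I$. The new matrix has rank at most $r+h$. By Theorem 2.4, the other entries contribute at least $N-r-h$, and (4) follows.

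Let $N_0=\lceil2^{\alpha+3}r\rceil$ and $P=P(N_0)$. Set $q_i=p_i/P$ for $i\ge N_0$ and $q_i=0$ otherwise. Since $P\ge N_0p_{2N_0}=2^{-\alpha}N_0p_{N_0}$, we have $\max_iq_i\le1/(8r)$.

Draw $i_1,\dots,i_{2r}$ independently from $q$, and apply (4) to $B_{ll'}=M_{i_li_{l'}}$. Two given draws coincide with probability at most $1/(8r)$, and in that case we bound the summand by $1$. Taking expectations,
$$r\le2r\Big(A\sum_iq_i\varepsilon_i+\frac1{32r}\Big)+4r^2\Big(2A\sum_{i\ne k}q_iq_k\varepsilon_{ik}+\frac1{32r}+\frac1{8r}\Big).$$
The terms without $A$ sum to at most $3r/4$. Since $P\le1$, we obtain
$$\sum_ip_i\varepsilon_i+\sum_{i\ne k}p_ip_k\varepsilon_{ik}\ge\frac{P^2}{32Ar}.$$
Now apply (1) and (3). ∎

**Proof of Lemma 4.3.** Let $k\ne i$. Draw $s_1,t_1$ uniformly from $[1/64,1/32]$ and $s_2,t_2$ uniformly from $[3/4,1]$, independently. Consider the rectangle $[s_1,s_2]\times[t_1,t_2]$ in the coordinates $(x_i,x_k)$. It contains $\Omega_{ik}$, and its side lengths lie in $[1/2,1]$.

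Each corner has a bounded density. By Markov's inequality, the probability that some corner has $|y_i-x_i|\ge1/64$ or $|y_k-x_k|\ge1/64$ is at most $C(\varepsilon_{ik}+\varepsilon_{ki})$, with $C$ absolute. For small $c_0$ we can fix a rectangle with no such corner. At its corners $y_i$ and $y_k$ are positive, so $f_i,f_k\in(0,2)$ there.

Write $a_j=w_{ji}$ and $a'_j=w_{jk}$. Let $H_j$ be the sum of the absolute increments of neuron $j$ along the two edges parallel to $e_i$. Define $H'_j$ likewise for the edges parallel to $e_k$. Because $Q_j$ is nondecreasing, $a_jQ_j(a_js+a_j't)$ is nondecreasing in $s$. Hence $\sum_j|a_j|H_j$ is the sum of the increments of $f_i$ along two edges. The same reasoning applies to $f_k$, so
$$\sum_j|a_j|H_j\le4,\qquad\sum_j|a'_j|H'_j\le4.$$

Let $o_j$ be the oscillation of neuron $j$ on the rectangle, and let $\rho_j=\max(|a_j|,|a'_j|)$. Suppose $|a_j|(s_2-s_1)\ge|a'_j|(t_2-t_1)$. Under the map $(s,t)\mapsto a_js+a_j't$, the images of the first two edges then intersect and cover the image of the rectangle. So $o_j\le H_j$, and also $\rho_j\le2|a_j|$. In the opposite case, $o_j\le H'_j$ and $\rho_j\le2|a'_j|$. Therefore
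$$\sum_j\rho_jo_j\le16.$$
This gives the second claim. It also bounds the oscillation of $f_i$ by $16$, which gives the first.

For $k=i$, choose $s_1,s_2$ in the same way, so that $f_i(s_1e_i),f_i(s_2e_i)\in(0,2)$. Monotonicity gives $f_i\in(0,2)$ and $\sum_j|a_j|o_j\le2$ on the segment between them. ∎

**Proof of Lemma 4.4.** We use only that $Q$ is nondecreasing and selects a nearest codebook point. The map $z\mapsto-Q(-z)$ has the same properties, so it suffices to treat $z>0$ with two exceptional numbers.

Let $v_1$ be the smallest nonnegative codebook point, and let $v_2=\inf\{z:Q(z)>0\}$. Put each in $E$ if it exists and is positive and finite.

Suppose $z>0$ satisfies the hypothesis. The midpoint of $Q(z)<Q(2z)$ lies in $[z,2z]$. Hence
$$Q(2z)>z,\qquad Q(z)<2z,\qquad Q(z)+Q(2z)\le4z.$$
If $Q(z)<0$, then $v_2\in[z,2z]$, which the hypothesis excludes. So $Q(z)\ge0$, and $g(z)\le4z$.

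Also $v_1\le Q(z)<2z$. By the hypothesis, this forces $0\le v_1<z/2$. The codebook point $v_1$ is then within $z/4$ of $z/4$, so $Q(z/4)\le z/2$. Thus $Q(2z)-Q(z/4)\ge z/2$. ∎

**Proof of Lemma 4.5.** Let $\eta=e^{-D}$. The variable $\mathsf s$ has density at most $16D$. Its characteristic function satisfies
$$|\chi(\omega)|\le\min\{1,(32D/|\omega|)^D\}.$$
Set $\Gamma(0,0)=0$. Partition the rest of the plane into shells $\lambda\le\max(|a|,|a'|)<2\lambda$, where $\lambda\in2^{\mathbb Z}$. Each shell is a disjoint union of two product sets. On it, $Z=a\mathsf s+a'\mathsf t$ satisfies $|Z|<\lambda$ and has density at most $16D/\max(|a|,|a'|)$. Define
$$g_\lambda(z)=g(z)\,\mathbf 1\big\{|z|\le\lambda,\ |Q(2z)-Q(z/4)|\le16/\lambda\big\}.$$
By monotonicity, $|g_\lambda|\le16/\lambda$. For a tame pair in the shell, $g(Z)=g_\lambda(Z)$ always.

*Most shells are negligible.* The density bound gives $|a\,\mathbb Eg_\lambda(Z)|\le16D\int|g_\lambda|$. Outside the exceptional intervals of Lemma 4.4, $g_\lambda(z)\ne0$ implies $|z|\le\min(\lambda,32/\lambda)$ and $|g_\lambda(z)|\le4|z|$. The exceptional set for $v\in E$ has measure $3v$, and it meets $[-\lambda,\lambda]$ only if $v\le2\lambda$. Hence
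$$\int|g_\lambda|\le4\min(\lambda,32/\lambda)^2+\sum_{v\in E}\frac{48v}\lambda\,\mathbf 1\{v\le2\lambda\}.$$
There are at most five terms, and each exceeds $\eta$ for only $O(D)$ dyadic values of $\lambda$. On every shell where none exceeds $\eta$, set $\Gamma=0$. The error there is at most $80D\eta$.

*The other shells have low rank.* Expand $g_\lambda$ in a Fourier series on $[-\lambda,\lambda]$. Its coefficients satisfy $|\hat g_l|\le16/\lambda$. The series converges in $L^2$ and $Z$ has a bounded density, so
$$a\,\mathbb Eg_\lambda(Z)=\sum_{l\in\mathbb Z}\hat g_l\;a\,\chi(\pi la/\lambda)\,\chi(\pi la'/\lambda).$$
Define $\Gamma$ on the shell as the sum over $|l|\le32D$, which is real. One of $|a|,|a'|$ is at least $\lambda$, and $|a|<2\lambda$. The omitted terms therefore total at most
$$64\sum_{l>32D}\Big(\frac{32D}{\pi l}\Big)^D\le64\,\pi^{-D}\frac{32D}{D-1}\le C\eta.$$

Each retained term is a function of $a$ times a function of $a'$. There are $O(D)$ terms on each of $O(D)$ product sets, so the rank over $\mathbb C$ is $O(D^2)$. A real matrix has the same rank over $\mathbb R$. ∎

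**Proof of Theorem 4.6.** Lemma 4.1 and (3) give $L(m,b)\ge c\,4^{-b}m^{-2}$. It remains to prove the other term.

Fix a network and take $D=\lceil3\log m\rceil$. Let $g_j(z)=Q_j(2z)-Q_j(z)$, and let $\Gamma_j$ be given by Lemma 4.5. With $\bar s=\mathbb E\mathsf s=5/32$, define
$$M_{ik}=\frac1{\bar s}\sum_{j=1}^m\Gamma_j(w_{ji},w_{jk})-1.$$
Its rank is at most some integer $r\ge m$ with $r\asymp m\log^2m$.

Suppose $(i,k)$ is good, allowing $k=i$. Put $X=\mathsf se_i+\mathsf te_k$. The points $X/4$, $X$ and $2X$ all lie in $\Omega_{ik}$. By Lemma 4.3, $(w_{ji},w_{jk})$ is tame for every $Q_j$. Moreover,
$$f_i(2X)-f_i(X)=\sum_jw_{ji}\,g_j(w_{ji}\mathsf s+w_{jk}\mathsf t),\qquad \mathbb EX_i=\bar s(1+\delta_{ik}).$$
Write $d_i(x)=f_i(x)-x_i$. Lemma 4.5 gives
$$M_{ik}-\delta_{ik}=\frac1{\bar s}\,\mathbb E[d_i(2X)-d_i(X)]+O(D/m^2).\tag{5}$$

At $x=X$ and $x=2X$ we have $x_i\ge1/8$. If $f_i(x)\ge0$, then $d_i(x)=y_i(x)-x_i$. Otherwise $|y_i(x)-x_i|\ge1/8$, while $|d_i(x)|\le19$ by Lemma 4.3. In both cases,
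$$|d_i(x)|\le152\,|y_i(x)-x_i|.$$
The laws of $X$ and $2X$ have density at most $CD^2$ on the unit square, or on the unit segment if $k=i$. By (5) and Cauchy–Schwarz,
$$(M_{ii}-1)^2\le CD^2\varepsilon_i+\frac{CD^2}{m^4},\qquad M_{ik}^2\le CD^2\varepsilon_{ik}+\frac{CD^2}{m^4}\quad(k\neq i).$$
For large $m$ the last term is at most $1/(32r)$.

If $(i,k)$ is not good, then $1\le\varepsilon_i/c_0$ when $k=i$, and $1\le(\varepsilon_{ik}+\varepsilon_{ki})/c_0$ otherwise. The hypotheses of Lemma 4.2 thus hold for all entries, with $A=CD^2$. The loss is at least
$$c\,r^{-\gamma}D^{-2}\asymp m^{-\gamma}(\log m)^{-2\gamma-2}.\qquad∎$$

## Appendix D Math Proof of the Comparisons

Both proofs use two elementary facts. For $s\ge1/2$ and any real $z$,
$$(\mathrm{ReLU}(z)-s)^2\ge\tfrac14\min\{1,(z-s)^2\}.\tag{6}$$
If $Z$ has density at most $1/a$, then $\Pr(|Z|\ge a/4)\ge1/2$, and so
$$\mathbb E\min\{1,Z^2\}\ge\tfrac1{32}\min\{1,a^2\}.\tag{7}$$

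**Proof of Theorem 5.1.** *Lower bound.* Let $M=VW$, which has rank at most $m$. For $s$ uniform on $[1/2,1]$, the variable $f_i(se_i)-s$ has density at most $2/|M_{ii}-1|$. For fixed $s\ge1/2$ and $t$ uniform on $[0,1]$, the variable $f_i(se_i+te_k)-s$ has density at most $1/|M_{ik}|$. By (6) and (7),
$$\min\{1,(M_{ii}-1)^2\}\le C\varepsilon_i,\qquad\min\{1,M_{ik}^2\}\le C\varepsilon_{ik}.$$
These also hold trivially when a denominator vanishes. Lemma 4.2 with $r=m$ gives $L_{\rm lin}(m)\ge cm^{-\gamma}$.

*Upper bound.* Give each of the first $\lfloor m/2\rfloor$ features its own neuron. Assign the others independently and uniformly to $B=\lfloor m/6\rfloor$ buckets. For each bucket, use three neurons to store $\sum x_k$, $\sum kx_k$ and $\sum k^2x_k$. From these, read out
$$f_i(x)=\sum_{k\text{ in the bucket of }i}\big(1-(i-k)^2\big)x_k.$$
Then $f_i\le x_i$, with equality if no other feature in the bucket is active. An error therefore occurs only for an active feature that shares its bucket with another active feature, and it is at most $1$. The expected loss is at most $P(\lfloor m/2\rfloor)^2/B\le Cm^{-\gamma}$.

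*The number of bits.* By Theorem 3.5, $L(m,b)\le Cm^{-\gamma}$ in each of these cases:

- $\alpha<3/2$ and $b=1$;
- $\alpha=3/2$ and $4^b\ge\log^3m$;
- $\alpha>3/2$ and $4^b\ge m^{2\alpha-3}$.

Conversely, let $\alpha>3/2$ and suppose $L(m,b)\le A\,L_{\rm lin}(m)$. Theorem 4.6 gives $c\,4^{-b}m^{-2}\le CA\,m^{1-2\alpha}$, so $b\ge(\alpha-3/2)\log_2m-O_A(1)$. ∎

**Proof of Theorem 5.2.** Discard zero rows of $W$. Rescale the others, compensating in $V$, so that $\mathrm{Var}\langle w_j,x\rangle=1$. Since $\mathrm{Var}(x_i)\ge p_i/12$,
$$\sum_ip_i\|We_i\|^2\le12m.$$
Let $V_i$ be the $i$th row of $V$ and let $M=VW$. Include the expectation over $\xi$ in the definition of $\varepsilon_i$. On the input $se_i$,
$$f_i-s=(M_{ii}-1)s+\beta_i+\langle V_i,\xi\rangle.$$
If $M_{ii}<1/2$, condition on $\xi$. Then (6) and (7) give $\varepsilon_i\ge c$.

Otherwise $\|V_i\|\ge1/(2\|We_i\|)$ by Cauchy–Schwarz. By Theorem 2.5, $\langle V_i,\xi\rangle$ has density at most $2^b/\|V_i\|\le2^{b+1}\|We_i\|$. Condition on $s\ge1/2$ and apply (6) and (7).

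In both cases $\varepsilon_i\ge c/(1+4^b\|We_i\|^2)$. By (3) and Jensen's inequality, the loss is at least $c/(1+12\cdot4^bm)$. ∎
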